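# Mean Response-Time Minimization of a Unit-Cost Soft-Cascade: Strong Inapproximability and an ETH-Tight Trade-off

Claude

*Autonomous unpublished manuscript*

**Keywords:** Soft-Cascade, Computational Complexity, Approximation Algorithms, Exponential Time Hypothesis.

**Abstract:** This paper studies the choice of the rejection thresholds of a soft-cascade with $L$ levels of equal cost, so as to minimize the mean response time on $N$ samples under a detection constraint. Barbosa-Anda et al. (2016) introduced the problem and stated that it is NP-hard. We prove that it is NP-hard to approximate within $\max(N,L)^{1-\varepsilon}$, even with unit weights, and even if the algorithm may lower the true-positive rate from any fixed value below 1 to any fixed positive value. We then give a $(1+\eta)$-approximation algorithm whose running time is $2^{O(\Phi)}$ times a polynomial, where $\Phi=L\min\{L,\log(1+1/\eta)\}$. Under the Exponential Time Hypothesis (ETH) and mild regularity conditions on $\eta=\eta(L)$, the order of this exponent is optimal whenever $\Phi$ grows faster than $\log L$. The ratio $1+\varepsilon\min\{N,L/\log L\}$ is attainable in polynomial time for every $\varepsilon>0$, whereas ETH excludes both $o(N)$ and $o(L/\log L)$.

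## 1 INTRODUCTION

A sliding-window detector classifies a very large number of windows, few of which contain the target. Its speed therefore depends on how early the others are discarded (Viola and Jones, 2004). A soft-cascade compares the running score with a threshold after each weak classifier (Bourdev and Brandt, 2005; Zhang and Viola, 2008). Raising a threshold saves time but may lose detections.

Barbosa-Anda et al. (2016) formalized this compromise as a mean response-time minimization problem, abbreviated MSCRMP. Their main theorem states that it is NP-hard, and they solve it by integer programming. Later they designed a local search for long cascades (Barbosa-Anda et al., 2018). Their reduction starts from Subset-Sum and creates no approximation gap. We know of no stronger lower bound for the MSCRMP, and of no nontrivial approximation guarantee.

The closest approximation results concern models in which the order of the classifiers is also chosen. Streeter (2018) obtains ratio 4 for decomposable accuracy constraints and admissible costs, and proves NP-hardness of ratio $4-\varepsilon$. Wang et al. (2018) obtain ratio 4 on a restricted class of ensembles. In the MSCRMP the order is fixed and all levels share one budget of missed detections. This turns out to be much harder.

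This work makes three contributions, all for unit costs.

1. It strengthens NP-hardness to a gap of $\max(N,L)^{1-\varepsilon}$, which persists when the detection rate is relaxed to any positive constant (Theorem 3.1).
2. It gives an algorithm for every approximation ratio, and an ETH lower bound with an exponent of the same order for ratios that vary regularly with $L$ (Theorem 3.2).
3. It deduces that, under ETH, the polynomial-time approximation threshold has order $L/\log L$ in terms of $L$ and order $N$ in terms of $N$, and that exact solution has exponent $\Theta(L^2)$ (Corollary 3.3).

Section 2 recalls the soft-cascade. Section 3 defines the problem, states the results and proves the first one. Section 4 presents a model for building instances, and then the algorithm. Section 5 proves the ETH lower bounds, and Section 6 concludes.

## 2 ADABOOST AND SOFT-CASCADE

Discrete AdaBoost supplies $L$ ordered weak classifiers with weights $\alpha_l>0$. Let $h_{n,l}\in\{0,1\}$ be the response of classifier $l$ on sample $n$. The score of $n$ at level $l$ is

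$$S_{n,l}=\sum_{u=1}^{l}\alpha_u h_{n,u}.$$

A threshold vector $\Theta=(\theta_1,\dots,\theta_L)$ *rejects* $n$ at the first level where $S_{n,l}<\theta_l$, and *accepts* $n$ if there is no such level.

If a nonempty set $P$ of samples has to be accepted, the largest possible thresholds are $\theta_l=\min_{j\in P}S_{j,l}$. This is the rule behind Direct Backward Pruning (Zhang and Viola, 2008). It is optimal when every positive sample must be kept, so the difficulty lies in the choice of $P$.

## 3 MEAN RESPONSE TIME MINIMIZATION

### 3.1 Problem Statement

An instance $I$ consists of rational weights $\alpha_l>0$, rational costs $c_l>0$, the responses of $J$ positive and $K$ negative samples, and an integer $1\le TP\le J$. We put $N=J+K$. Samples are listed one by one, and $|I|$ is the length of the input.

Let $A_l$ be the set of samples that pass levels $1,\dots,l$ under $\Theta$, with $A_0$ the set of all samples. The vector $\Theta$ is *feasible* if $A_L$ contains at least $TP$ positives. The MSCRMP asks for a feasible vector minimizing

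$$T(\Theta)=\sum_{l=1}^{L}c_l\,|A_{l-1}|,$$

which is $N$ times the mean response time. The optimum is denoted by $\mathrm{OPT}$. An algorithm has *ratio* $\rho$ if it returns a feasible $\Theta$ with $T(\Theta)\le\rho\,\mathrm{OPT}$. The accepted fractions of positives and negatives are denoted by TPR and FPR.

Unless stated otherwise, $c_l=1$ for all $l$, as in the experiments of Barbosa-Anda et al. (2016). As in their complexity analysis, weights and responses are arbitrary input data. Algorithms are deterministic, $L\ge2$, and $\log$ is in base 2.

We use the following theorem and hypothesis.

- **Set Cover** (Bellare et al., 1993; see also Dinur and Steurer, 2014). For every constant $C$, given a set system and an integer $\kappa$, it is NP-hard to distinguish whether some cover has at most $\kappa$ sets or every cover has more than $C\kappa$ sets.
- **ETH**, in the equivalent form given by sparsification (Impagliazzo et al., 2001). There is $\sigma>0$ such that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\sigma m})$.

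### 3.2 Problem Complexity

The reduction of Barbosa-Anda et al. (2016) creates as many samples as the sum of the Subset-Sum integers. It is therefore polynomial only if repeated samples are encoded by binary multiplicities. It also uses zero costs. The next theorem needs neither convention, and in particular gives strong NP-hardness.

**Theorem 3.1.** *Fix $0<\varepsilon<1$ and rationals $0<\tau'\le\tau<1$. Given a cascade with unit weights and unit costs, its samples, and an integer $B$, it is NP-hard to distinguish between the following cases.*

- *Some $\Theta$ has $\mathrm{TPR}\ge\tau$, $\mathrm{FPR}=0$ and $T(\Theta)\le B$.*
- *Every $\Theta$ with $\mathrm{TPR}\ge\tau'$ has $T(\Theta)>\max(N,L)^{1-\varepsilon}B$.*

The proof reuses the two-level score dip of Barbosa-Anda et al. (2016). Using Set Cover to make the fitting of a conjunction hard is a classical idea (Haussler, 1988). Feldman (2006) proves related strong gaps for the agreement rate of conjunctions.

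*Proof.* Let $L\ge 2s$. A vector $x_n\in\{0,1\}^s$ is turned into a sample as follows. At levels $2i-1$ and $2i$, its responses are $(1,0)$ if $x_{n,i}=0$, and $(0,1)$ otherwise. After level $2s$ they are 0. With unit weights,

$$S_{n,2i-1}=i-x_{n,i}\qquad(1\le i\le s),\tag{1}$$

and at every other level all samples have the same score.

Take a Set Cover instance with $s$ sets, $u$ elements, $1\le\kappa\le s$, and gap $C=2/((1-\tau)\tau')$. Let $f$ be the least prime that is at least $\max\{s,\kappa/(1-\tau)\}$. Put $g=\lfloor(1-\tau)f/\kappa\rfloor$ and $p=g/f$, so that

$$\frac{1-\tau}{2\kappa}\le p\le\frac{1-\tau}{\kappa}.$$

Put $W=f^2+2su$, $D=\lceil2/\varepsilon\rceil$, $L=W^D$ and $B=WL$.

For each $(a,a')\in\{0,\dots,f-1\}^2$, create a positive whose $i$th coordinate is 1 exactly when $(ai+a')\bmod f<g$. The coordinates of a uniformly random positive are pairwise independent, with mean $p$. For each element, create $L$ negatives whose vector indicates the sets containing that element. The construction is polynomial, and $\max(N,L)\le W^{D+1}$.

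Suppose that a cover of size at most $\kappa$ exists. Set $\theta_{2i-1}=i$ for its sets $i$, and set all other thresholds to 0. At most a fraction $\kappa p\le1-\tau$ of the positives is rejected. Every negative is rejected within $2s$ levels. Hence $T\le f^2L+2suL=B$.

Suppose that every cover has more than $C\kappa$ sets, and let $\Theta$ have $\mathrm{TPR}\ge\tau'$. Let $Z$ be the set of coordinates on which all accepted positives vanish. If $Z\neq\emptyset$, Chebyshev's inequality shows that a random positive vanishes on $Z$ with probability at most $1/(p|Z|)$. Thus $|Z|\le1/(p\tau')\le C\kappa$, and some element is not covered by $Z$.

Wherever the vector of that element has a 1, so does the vector of some accepted positive. By (1), its $L$ negatives are accepted. Therefore $T\ge L^2=W^{D-1}B$. The claim follows from $D-1>(1-\varepsilon)(D+1)$. $\square$

The main result determines the order of the exponent needed for each ratio. For $\eta\ge0$, define

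$$\Phi(L,\eta)=L\cdot\min\{L,\ \log(1+1/\eta)\},\qquad \Phi(L,0)=L^2 .$$

**Theorem 3.2.** *Consider the MSCRMP with unit costs.*

*(a) Given a rational $\eta\ge0$, ratio $1+\eta$ can be achieved in time $2^{10\Phi(L,\eta)}$ times a polynomial in the length of $(I,\eta)$.*

*(b) Assume ETH. For every $d\ge1$ there is $\delta>0$ with the following property. Let $\eta(L)\ge0$ be rational and computable in time $O(L^d)$. Write $\Phi(L)=\Phi(L,\eta(L))$, and suppose that for all large $L$,*

$$\Phi(L)\ge\delta^{-1}\log L\quad\text{and}\quad\Phi(L+1)\le2\Phi(L).\tag{2}$$

*Then no algorithm running in time $O(2^{\delta\Phi(L)}|I|^d)$ has ratio $1+\eta(L)$ for all large $L$. If $\eta(L)\ge1$ for all $L$, this holds even on instances with unit weights and $TP=\lceil\tau J\rceil$, for any fixed rational $\tau\in(0,1)$.*

A condition such as the first one in (2) is unavoidable, because (a) gives polynomial time when $\Phi=O(\log L)$.

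**Corollary 3.3.** *Consider the MSCRMP with unit costs.*

*(a) For every fixed $\varepsilon>0$, ratio $1+\varepsilon\min\{N,L/\log L\}$ can be achieved in polynomial time.*

*(b) Under ETH, no polynomial-time algorithm has ratio $o(L/\log L)$, and none has ratio $o(N)$, even with unit weights.*

*(c) The problem can be solved exactly in time $2^{O(L^2)}|I|^{O(1)}$. Under ETH, it cannot be solved in time $2^{o(L^2)}|I|^{O(1)}$.*

Theorem 3.2(a) is proved in Section 4.2, and the remaining statements in Section 5.2.

## 4 PROBLEM MODELING

### 4.1 Profile Based Model

Encoding (1) stores one bit in each useful threshold. A lower bound of $2^{\Omega(L^2)}$ needs many bits per threshold, although a sample has only $L$ responses. The following model provides them when each sample involves only well-separated thresholds.

Let $Q=2^b$ with $b\ge1$. A *profile system* gives each sample $n$ a vector $x_n\in\{0,\dots,Q-1\}^s$, whose coordinates are called *slots*. It has $J_0$ positives and a target $1\le t\le J_0$. It is *spread* if the nonzero slots of each profile have indices at least $b+3$ and pairwise distances at least $b+3$.

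Fix $L\ge2s$. For $y\in\{0,\dots,Q-1\}^s$, put $\lambda_n(y)=L$ if $x_n\le y$ coordinatewise. Otherwise put $\lambda_n(y)=2i-1$, where $i$ is the first slot with $x_{n,i}>y_i$.

**Proposition 4.1.** *Suppose that $b=1$ or that the system is spread. In time polynomial in $L$ and the size of the system, one can build a unit-cost instance with $L$ levels. It consists of the given samples and $J_a\le LJ_0$ further positives, called anchors. It has $TP=t+J_a$ and the following properties.*

*(i) For every $y$, some $\Theta$ accepts all anchors, accepts exactly those given samples with $x_n\le y$, and spends time $\lambda_n(y)$ on each given sample $n$.*

*(ii) Every feasible $\Theta$ accepts a set $P$ of at least $t$ given positives. It spends time at least $\lambda_n(y)$ on each negative $n$, where $y=\max_{j\in P}x_j$ coordinatewise.*

*If $b=1$, the weights are 1 and there are no anchors.*

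*Proof.* For $b=1$, use encoding (1). The thresholds $\theta_{2i-1}=i-y_i$, with all others 0, give (i). If $x_{n,i}\le y_i$ in (ii), some member of $P$ has score at most $S_{n,2i-1}$ at level $2i-1$, so $n$ meets that threshold. Levels with a common score reject nobody, since $P\ne\emptyset$.

For $b>1$, take $\alpha_l=2^l$. Write $g_{n,l}=1-h_{n,l}$, with $g_{n,l}=0$ for $l\le0$. The *window* of $n$ at level $l$ is the word

$$g_{n,l}\,g_{n,l-1}\cdots g_{n,l-2b-3}$$

of length $2b+4$. Each weight exceeds the sum of the preceding ones. So, at a given level, a lexicographically larger window implies a strictly smaller score. For $0\le z<2Q$, define

$$\omega(z)=1^{b+2}\,0\,\mathrm{bin}(z),$$

where $\mathrm{bin}(z)$ has $b+1$ digits, the most significant first. These words increase with $z$.

Call level $2i-1$ a *peak* of the given sample $n$ if $x_{n,i}>0$. Set its window there to $\omega(2x_{n,i}+1)$ if $n$ is positive, and to $\omega(2x_{n,i})$ if $n$ is negative. Set all its other bits $g_{n,l}$ to 0. Since the system is spread, these windows lie within levels $1,\dots,L$ and are separated by zeros. A window of $n$ thus begins with $1^{b+2}$ only at a peak, and all its other windows are smaller than $\omega(0)$.

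For each level $l$, add $J_0$ copies of an anchor with $g=1$ exactly at levels $\max(1,l-b-1),\dots,l$. All windows of anchors are at most $\omega(0)$. At level $l$, the anchor for $l$ has window $\omega(0)$ if $l\ge b+2$, and score 0 otherwise. In both cases, its score is at most that of every given sample having no peak at $l$.

For (i), put $z_{2i-1}=2y_i+1$ for $i\le s$, and $z_l=0$ elsewhere. Let $\theta_l$ be the least score among the samples whose window at $l$ is at most $\omega(z_l)$. These samples include the anchors, and no other sample meets $\theta_l$. A given sample therefore fails exactly the thresholds at the levels $2i-1$ with $x_{n,i}>y_i$.

For (ii), the bound $|P|\ge t$ follows from $TP=t+J_a$. Rejecting the $J_0$ copies of an anchor would leave at most $LJ_0<TP$ positives, so all anchors are accepted. Hence a negative $n$ meets every threshold outside its peaks. At a peak $2i-1$ with $x_{n,i}\le y_i$, some $j\in P$ has window $\omega(2y_i+1)>\omega(2x_{n,i})$. So $n$ meets that threshold too. $\square$

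### 4.2 Threshold Space Analysis

The algorithm describes a threshold by the rounded number of remaining samples that it rejects. Coordinate-by-coordinate rounding is familiar from bracketing covers of orthants (Thiémard, 2001; Gnewuch, 2024). The additional observation here is that a sample rejected at level $l$ has paid for $l$ levels. The rounded numbers are therefore the multiplicities in a partition of a small integer.

For an integer $r\ge1$, let $r'=\min(r,L)$ and

$$\mathcal P_r=\Big\{(a_1,\dots,a_{r'})\in\mathbb Z_{\ge0}^{r'}:\ \sum_l l\,a_l\le\tfrac32r^2\Big\}.$$

**Proposition 4.2.** *Allow arbitrary positive costs, and put $\Lambda=\sum_lc_l/\min_lc_l$. Ratio $1+2\Lambda/r$ can be achieved by evaluating at most $NL|\mathcal P_r|$ threshold vectors, each generated in polynomial time.*

*Proof.* For each integer $1\le q\le NL$ and each $a\in\mathcal P_r$, taken in lexicographic order, build $\Theta$ from left to right. For $l\le r'$, let $\theta_l$ be the least value in $\{S_{n,l}:n\in A_{l-1}\}$ that rejects at least $qa_l$ members of $A_{l-1}$. Discard $(q,a)$ if there is no such value. For $l>r'$, put $\theta_l=0$. Return the best feasible vector found.

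Let $\Theta^*$ be optimal, with survivor sets $A_l^*$. Put

$$U=\sum_{l=0}^{L-1}|A_l^*|,\qquad q=\lceil U/r^2\rceil\le NL.$$

We choose $a_1,\dots,a_{r'}$ successively so that

$$A_l^*\subseteq A_l\quad\text{and}\quad|A_l\setminus A_l^*|\le l(q-1).\tag{3}$$

This holds for $l=0$. Assume it for $l-1$. Let $D_l$ be the set of members of $A_{l-1}$ with $S_{n,l}<\theta_l^*$, and take $a_l=\lfloor|D_l|/q\rfloor$. The set $A_{l-1}\setminus D_l$ contains $A_l^*\ne\emptyset$, and its least score is an admissible value for $\theta_l$. Hence $\theta_l$ exists and rejects only members of $D_l$. It leaves at most $q-1$ of them, which proves (3).

The resulting sequence belongs to $\mathcal P_r$, because

$$q\sum_{l=1}^{r'}l\,a_l\le\sum_{l=1}^{r'}l\,(|A_{l-1}|-|A_l|)\le\sum_{l=0}^{r'-1}|A_l|\le U+\frac{qr^2}{2}\le\frac32qr^2 .$$

The vector is feasible, since $A_L^*\subseteq A_L$.

For $l\le r'$, (3) gives $|A_l|\le|A_l^*|+U/r$. If $r'<l\le L$, then $r'=r$ and $|A_l|=|A_r|\le|A_r^*|+U/r\le2U/r$, because the sets $A_l^*$ are nested. Thus $T(\Theta)\le\mathrm{OPT}+(2U/r)\sum_lc_l$. Finally, $\mathrm{OPT}\ge U\min_lc_l$. $\square$

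**Proposition 4.3.** *We have $|\mathcal P_r|\le e^{\pi r}$. If $r\ge L$, then also $|\mathcal P_r|\le(5r/L)^{2L}$.*

*Proof.* We use the classical generating-function estimate for partitions. For every $\xi>0$,

$$|\mathcal P_r|\le e^{3\xi r^2/2}\prod_{l=1}^{r'}(1-e^{-\xi l})^{-1}.$$

The natural logarithm of the product is at most $\sum_{i\ge1}1/(i(e^{\xi i}-1))\le\pi^2/(6\xi)$. Taking $\xi=\pi/(3r)$ gives the first bound.

If $r\ge L$, take $\xi=L/r^2$. The $l$th factor is at most $1+1/(\xi l)\le2r^2/(Ll)$. Since $L!\ge(L/e)^L$, we obtain $|\mathcal P_r|\le(2e^{5/2}r^2/L^2)^L\le(5r/L)^{2L}$. $\square$

*Proof of Theorem 3.2(a).* Thresholds may be restricted to attained scores, and level $l$ has at most $2^l$ of these, as in the score tree of Barbosa-Anda et al. (2016). Enumerating at most $2^{L^2}$ vectors solves the problem exactly. This settles the case $\Phi=L^2$.

Otherwise $\Phi=L\log(1+1/\eta)$. Apply Proposition 4.2 with $\Lambda=L$ and $r=\lceil2L/\eta\rceil$. If $\eta\ge1$, then $1/\eta\le\log(1+1/\eta)$, so $|\mathcal P_r|\le e^{\pi r}\le e^\pi2^{10\Phi}$. If $\eta<1$, then $L\le r\le3L/\eta$, so $|\mathcal P_r|\le(15/\eta)^{2L}\le(1+1/\eta)^{8L}=2^{8\Phi}$. $\square$

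## 5 LOWER BOUNDS

### 5.1 Problem Instances

The construction borrows two devices. Placing positives on an antidiagonal, with negatives between them, comes from the bichromatic box reduction of Giannopoulos et al. (2012). Error-correcting codes are used to create a gap without a PCP by, for example, Karthik and Livni-Navon (2021). Here we must also control the level at which each negative leaves the cascade.

Let $\psi$ be a 3-CNF formula with $m$ clauses. Choose integers $b\ge1$ and $k\ge b+3$, and put

$$Q=2^b,\quad\beta=3\lceil m/k\rceil,\quad\ell=2\lceil8\beta/b\rceil,\quad s=(4\ell+2)k,\quad\gamma=(4kQ)^{-3}.$$

Since $\ell\le48m/(kb)+50$, we have

$$s\le192m/b+202k.\tag{4}$$

Choose also a number of levels $L\ge4s$ and a multiplicity $M$.

**Assignments and codes.** Split the clauses into $k$ groups of at most $\lceil m/k\rceil$ clauses. Let $V_i$ be the set of assignments to the variables of group $i$ that satisfy that group. Then $|V_i|\le2^\beta$. Two assignments are *compatible* if they agree on their common variables. We assume that each $V_i\times V_j$ contains a compatible pair, since otherwise $\psi$ is recognized as unsatisfiable.

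We encode each $u\in V_i$ by a word $E(u)\in\{0,\dots,Q-1\}^\ell$ with two properties:

- the words of distinct members of $V_i$ differ in at least $\ell/4$ positions;
- the entries of every word sum to $\ell(Q-1)/2$.

To do so, greedily select binary words of length $\nu=b\ell/2\ge8\beta$ at pairwise distance more than $\nu/4$. By Hoeffding's inequality, a Hamming ball of radius $\nu/4$ has at most $2^\nu e^{-\nu/8}$ points. So at least $2^\beta$ words are found, in time $2^{O(\nu)}$. Read each as $\ell/2$ symbols of $b$ bits. Distinct words then differ in at least $\ell/8$ symbols. Finally, append the complement $Q-1-x$ of every symbol $x$.

**Slots.** Divide the $s$ slots into consecutive rows of $k$. There is one unused row, then $2\ell$ left rows, another unused row, and $2\ell$ right rows. The *left register* $i$ consists of the $i$th slot of every left row, and right registers are defined likewise.

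In increasing order, the slots of a register form $\ell$ disjoint pairs $(e,e+k)$. We call $e$ a *first slot*. To *write* $u$ in a register is to give its $p$th pair the values $(E(u)_p,\ Q-1-E(u)_p)$ for every $p$. Put $F_0=k\ell(Q-1)$.

**Samples.** All unspecified profile entries are 0.

- *Choice positives.* For every $(i,j)\in\{1,\dots,k\}^2$ and every compatible $(u,v)\in V_i\times V_j$, there is one profile with $u$ written in left register $i$ and $v$ in right register $j$. Let $J_1\ge k^2$ be their number.
- *Negatives.* For every pair of slots and every $1\le z\le Q-1$, there is a *type* with values $(z,Q-z)$ on that pair. Each type has $M$ copies, so $K=2k\ell(Q-1)M$.
- *Ballast positives,* present only if $L<32k^2Q$. For every first slot and every $1\le z\le Q-1$, there are $J_1$ copies of the profile with value $z$ in that slot.

The target is $t=k^2$ without ballast, and $t=k^2+J_1F_0$ with ballast. The unused rows and the inequality $k\ge b+3$ make the system spread, so Proposition 4.1 turns it into an instance. Its total number $J$ of positives does not depend on $M$. For $M\le JL/\gamma$, the construction time and the instance size are at most

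$$\big(2^{m/k+b}\,mL\big)^{O(1)},\tag{5}$$

with an absolute exponent.

### 5.2 Gap Analysis

**Proposition 5.1.** *Let $M\ge J/\gamma$. An integer $B>0$ can be computed along with the instance such that $\mathrm{OPT}\le B$ if $\psi$ is satisfiable, and otherwise*

$$\mathrm{OPT}\ge\Big(1+\frac{\gamma}{12}\min\Big\{\frac Ls,\ \frac N{TP}\Big\}\Big)B.$$

*Proof.* For a vector $y$, let $F(y)$ be the sum of its entries in first slots. Let $X(y)$ be the number of negative types whose profile is at most $y$. Define

$$T_0=M(Q-1)\sum_{e\text{ first}}(2e-1)+2kMF_0,\qquad\Delta(y)=2k\,(F(y)-F_0)+(L-2s)X(y).$$

Every type on the pair $(e,e+k)$ has $\lambda_n(y)\ge2e-1$. Exactly $y_e$ of them pass the first slot and travel $2k$ more levels. Those that also pass the second slot travel at least $L-2s$ further levels. Hence

$$\sum_{n\text{ negative}}\lambda_n(y)\ge T_0+M\Delta(y),\quad\text{with equality if }X(y)=0.\tag{6}$$

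If $y$ is obtained by writing one assignment in each register, then $F(y)=F_0$ and $X(y)=0$. Applying (6) to such a vector shows that $T_0\le2sK$. Put

$$B=T_0+TP\cdot L+2sJ\ \le\ 2sN+TP\cdot L.\tag{7}$$

*Satisfiable case.* Obtain $y$ by writing in each register the corresponding restriction of a satisfying assignment. Distinct assignments written in one register give incomparable vectors. So exactly $k^2$ choice profiles are at most $y$. If there is ballast, exactly $J_1F_0$ ballast profiles are at most $y$.

The vector $\Theta$ of Proposition 4.1(i) therefore accepts exactly $TP$ positives and rejects the others within $2s$ levels. By (6), it spends $T_0$ on the negatives. Thus $\mathrm{OPT}\le B$.

*Unsatisfiable case.* Let $\Theta$ be feasible, and take $P$ and $y$ from Proposition 4.1(ii). We first show that

$$\text{if }P\text{ contains at least }k^2\text{ choice positives, then }X(y)\ge\ell/4.\tag{8}$$

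Suppose that these positives write at most one assignment in each register. Then $P$ has at most one choice positive for each $(i,j)$, hence exactly one. The assignments $u_i$ on the left and $v_j$ on the right are compatible for all $i,j$. In particular $u_i=v_i$, and together they satisfy $\psi$, a contradiction.

Some register therefore receives two distinct assignments. At each of at least $\ell/4$ positions, their words have two different symbols, say $x>x'$. On the corresponding pair, $y$ is at least $(x,Q-1-x')\ge(x,Q-x)$. So the type $z=x$ is counted by $X(y)$, which proves (8).

Next we show that

$$\Delta(y)\ge\frac{\ell L}{32k^2Q^2}.\tag{9}$$

Without ballast, (8) applies and $L\ge32k^2Q$. Using $F(y)\ge0$ and $L-2s\ge L/2$, we get

$$\Delta(y)\ge\ell L/8-2k^2\ell Q\ge\ell L/16.$$

With ballast, $P$ contains at most $J_1F(y)$ ballast positives and at most $J_1$ choice positives. Since $|P|\ge k^2+J_1F_0$, this forces $F(y)\ge F_0$. If $F(y)>F_0$, then $\Delta(y)\ge2k$. If $F(y)=F_0$, then (8) applies and $\Delta(y)\ge L-2s\ge2k$. Moreover $16k\ell\le L<32k^2Q$, so $\ell L\le L^2/(16k)<64k^3Q^2$. The right side of (9) is thus less than $2k$, and (9) holds in both cases.

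As $K\le2kQ\ell M$, inequality (9) gives $M\Delta(y)\ge\gamma KL$. The accepted positives cost at least $TP\cdot L$. Hence

$$T(\Theta)\ge B-2sJ+\gamma KL\ge B+\gamma KL/2\ge B+\gamma NL/4,$$

where we used $2s\le L/2$, $J\le\gamma K$ and $N\le2K$. By (7), $B\le3\max\{sN,\ TP\cdot L\}$, and the proposition follows. $\square$

**Proposition 5.2.** *Let $b=1$ and $L\ge64k^2$, and fix a rational $\tau\in(0,1)$. Increasing $J$ by a factor bounded in terms of $\tau$, one can ensure $TP=\lceil\tau J\rceil$ while preserving Proposition 5.1.*

*Proof.* There is no ballast and there are no anchors, and Proposition 4.1 does not require a spread system. Add $\lceil k^2/\tau\rceil$ positives with the all-one profile, bringing the number of positives to $J'$.

The function $D\mapsto\lceil\tau(J'+D)\rceil-D$ is at least $k^2$ at $D=0$, decreases by 0 or 1 at each step, and tends to $-\infty$. It thus equals $k^2$ at some integer $D\ge0$, and this $D$ is at most $\tau J'/(1-\tau)$. Add $D$ positives with the zero profile, and set $t=k^2+D$.

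In the satisfiable case, the all-one profiles are rejected and exactly $t$ positives are accepted. In the unsatisfiable case, $P$ contains either $k^2$ choice positives or an all-one profile. Both alternatives give $X(y)\ge\ell/4$, and the rest of the proof is unchanged. $\square$

*Proof of Theorem 3.2(b).* Let $\sigma$ be the ETH constant, and let $a\ge1$ be an absolute constant, specified below. Put

$$k_0=\max\{4,\lceil4ad/\sigma\rceil\},\qquad C=10^4(8k_0)^3,\qquad\delta=\frac{\sigma}{8adC}.$$

Suppose that an algorithm as in the statement exists. Given $\psi$ with $m$ large, take the least $L$ with $\Phi(L)\ge Cm$. Since $L\ge\sqrt{Cm}$, condition (2) applies and gives

$$Cm\le\Phi(L)\le2Cm,\qquad\log L\le2\delta Cm.\tag{10}$$

Write $\eta=\eta(L)$ and $\phi=\Phi(L)/L\le L$. We use $M=JL/\gamma$. Then $N/TP\ge L$, so the gap in Proposition 5.1 is $1+\gamma L/(12s)$. We now choose $b$ and $k$ so that $L\ge4s$ and this gap exceeds $1+\eta$.

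*Case 1: $\phi\le4000k_0$.* Take $b=1$ and $k=k_0$. By (4), $s\le200m$ for large $m$. Also $L\ge Cm/\phi\ge1280k_0^2m\ge\max\{4s,64k^2\}$. From $\phi\le\log(1+1/\eta)$ we get $\eta\le2/\phi$, whence

$$\eta\le\frac{2L}{Cm}<\frac{L}{2400(8k_0)^3m}\le\frac{\gamma L}{12s}.$$

*Case 2: $\phi>4000k_0$.* Take $b=\lfloor\phi/4000\rfloor\ge k_0$ and $k=b+3$. Then $k\le2b\le2^b$ and $b\ge\phi/8000$. By (4) and $m\le L\phi/C$,

$$4s\le768m/b+1616b\le768\cdot8000\,L/C+0.41L\le L.$$

Furthermore,

$$\frac{\gamma L}{12s}\ge\frac\gamma3\ge2^{-8-6b}\ge2^{-8b}>2^{1-\phi}\ge\eta,$$

where the last inequality follows from $\eta\le1/(2^\phi-1)$.

In both cases, $\psi$ is satisfiable if and only if the algorithm returns a vector with $T\le(1+\eta)B$.

It remains to bound the time. Finding $L$ and $b$ takes time $(mL)^{O(d)}$ by exact rational arithmetic. By (5), a suitable absolute constant $a$ bounds the whole procedure by

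$$O\Big(2^{\delta\Phi(L)}\big(2^{m/k+b}mL\big)^{ad}\Big).$$

By (10) and $k\ge k_0$, each of $\delta\Phi(L)$, $adm/k$ and $ad\log L$ is at most $\sigma m/4$. Also $b=O(\sqrt m)$, because $\phi^2\le\Phi(L)$. The total is $2^{3\sigma m/4+o(m)}$, contradicting ETH.

If $\eta\ge1$, then $\phi\le1$ and Case 1 applies. The weights are then 1, and Proposition 5.2 imposes the rate $\tau$. $\square$

*Proof of Corollary 3.3.* (a) We may assume that $\varepsilon$ is rational. For $\eta=\varepsilon L/\lceil\log L\rceil$ we have $\Phi=O(\varepsilon^{-1}\log L)$, so Theorem 3.2(a) runs in polynomial time.

Every feasible vector has $TP\cdot L\le T\le NL$, and hence has ratio at most $\varepsilon N$ if $TP\ge1/\varepsilon$. If $TP<1/\varepsilon$, apply the rule of Section 2 to each set of $TP$ positives. This finds an optimum in polynomial time.

(b) Consider an algorithm running in time $O(|I|^d)$, and take a rational $0<\varepsilon\le\delta$. The function $\eta(L)=\max\{1,\varepsilon L/\lceil\log L\rceil\}$ satisfies (2). So Theorem 3.2(b) excludes ratio $o(L/\log L)$ with unit weights.

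For the bound in $N$, use Proposition 5.1 with $b=1$, a large constant $k$, no ballast, $M=J/\gamma$ and $L=sN$. These choices are consistent, because $N$ does not depend on $L$ and $N\ge512k^3$. Here $TP=k^2$, so the gap is $1+\gamma N/(12k^2)$. Since $N\ge m$, an algorithm with ratio $o(N)$ decides $\psi$ for all large $m$. The total time is $2^{O(dm/k)}m^{O(d)}$, which contradicts ETH when $k$ is large enough.

(c) Take $\eta=0$ in Theorem 3.2. $\square$

## 6 CONCLUSION

For unit costs, we strengthened the NP-hardness of the MSCRMP to a nearly linear approximation gap, which survives any constant relaxation of the detection rate. We also showed that, under ETH and the conditions of Theorem 3.2, ratio $1+\eta$ has running-time exponent of order $L\min\{L,\log(1+1/\eta)\}$. Enumerating the threshold tree thus has the optimal order of exponent for exact solution, and $L/\log L$ is the optimal order of ratio in polynomial time.

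These are worst-case statements, and we do not claim that AdaBoost training produces the hard instances. The lower bounds for ratios close to 1 use the weights $2^l$, and the constant $\delta$ depends on the degree of the polynomial factor. The ratios concern the time spent. Maximizing the time saved has the same optimal solutions, but its approximability is not determined here.
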